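\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,mathtools,mathrsfs}

\newenvironment{proofof}[1]{\par\medskip\noindent{\bfseries\upshape Proof of #1.\ }}{\qed}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\ind}[1]{\mathbb{I}_{#1}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\gambles}{\mathscr{L}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\trees}{\mathscr{S}}
\newcommand{\imc}{\mathscr{P}_{\M,\T}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\uE}{\overline{\mathrm{E}}_{\M,\T}}
\newcommand{\lE}{\underline{\mathrm{E}}_{\M,\T}}
\newcommand{\uT}{\overline{T}}
\newcommand{\lT}{\underline{T}}
\newcommand{\uY}{\overline{\Upsilon}}
\newcommand{\lY}{\underline{\Upsilon}}

\begin{document}

\title{A Direct Proof of a Recursive Inference Algorithm for Imprecise Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Direct Proof of a Recursive Inference Algorithm}
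\institute{}
\maketitle

\begin{abstract}
We give a short proof, from the definitions, of the recursion of T'Joens, Krak, De Bock and de Cooman for lower and upper expectations of nested sums and products in an imprecise Markov chain. The assumptions are theirs: a finite state space, epistemic irrelevance, and a non-empty set of transition matrices with separately specified rows. This set need not be closed or convex, and the factors may have either sign. The proof cuts a probability tree once, at its root, and optimises over the pieces separately. This makes it unnecessary to establish the law of iterated upper expectations, the imprecise Markov property and the time-shift property first, and it requires no induction.

\keywords{Imprecise Markov chains \and Upper and lower expectations \and Probability trees}
\end{abstract}

\section{Introduction}

A Markov chain describes a randomly evolving system by specifying, for each current state, a distribution for the next one. When these distributions are only partly known, one can specify a \emph{set} of candidates for each state instead. An \emph{imprecise Markov chain} consists of all processes that take their transition probabilities from these sets, possibly in a way that depends on their whole past. An inference then asks for the infimum and the supremum of an expectation over these processes.

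The number of choices in such an optimisation grows exponentially with the time horizon. Nevertheless, T'Joens, Krak, De Bock and de Cooman~\cite[Theorem~2]{source} showed that linearly many one-step optimisations suffice for functions that are built by repeatedly multiplying by, and adding, a function of one new initial state. They derive this from a law of iterated upper expectations, an imprecise Markov property and a time-shift property, which in turn rest on three results of Lopatatzidis~\cite{lopatatzidis}.

In this paper, we prove their theorem in full without these preparations. A process that starts in a given state amounts to a distribution for the next state together with one freely chosen process for each possible next state. In these coordinates the expectation to be optimised is an affine function of a weighted sum, and its supremum and infimum can be read off.

Several of the ideas involved have a long history. Separating the first step from the rest is Bellman's principle~\cite{bellman}, and the freedom to combine local choices is known as rectangularity in robust dynamic programming~\cite{iyengar}. Probability trees and backward recursion were developed for imprecise models in~\cite{trees,limit}, and the authors of~\cite{source} trace many of their ideas to~\cite[Chapter~7]{debock}. Coupling a maximum with a minimum to handle negative factors appears already in Iwamoto's bidecision processes~\cite{iwamoto}, for finite state and action spaces. More recently, De Bock, Erreygers and Krak~\cite{sumproduct} obtained related algorithms from sum-product laws, and Iskandar~\cite{iskandar} gave a direct proof for additive functions and compact sets of rows. We claim neither the recursion nor these principles as new. Our contribution is the short derivation of the full theorem.

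The main text contains the definitions and statements. The proofs are in the appendix, and they use no cited result.

\section{Preliminaries}

Let $\nats=\{1,2,\dots\}$ and let $\X$ be a finite non-empty set of states. We write $\gambles(\X^n)$ for the set of real functions on $\X^n$, and $\ind{A}$ for the indicator of a set or condition $A$. A \emph{history} is a finite sequence of states $x_{1:k}=x_1\cdots x_k$ with $k\in\nats$. Placing a state $x$ in front of a history $s$ gives the history $xs$.

A stochastic process $\Prob$, with uncertain states $X_1,X_2,\dots$, is specified by an initial probability mass function $\Prob(X_1)$ and, for every history $x_{1:k}$, a probability mass function $\Prob(\cdot\,\vert\,x_{1:k})$ for $X_{k+1}$ given $X_{1:k}=x_{1:k}$. We call the latter the \emph{local model} at $x_{1:k}$. For $f\in\gambles(\X^n)$ and $x_1\in\X$,
\begin{equation}\label{eq:expectation}
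\E_\Prob\bigl(f(X_{1:n})\,\big\vert\,X_1=x_1\bigr)
=\sum_{x_{2:n}\in\X^{n-1}}f(x_{1:n})\prod_{k=1}^{n-1}\Prob(x_{k+1}\,\vert\,x_{1:k}),
\end{equation}
which for $n=1$ is just $f(x_1)$. We call the product the \emph{weight} of $x_{1:n}$. For fixed $x_1$ and $n$, the weights are probabilities that sum to one. Averaging~\eqref{eq:expectation} with respect to $\Prob(X_1)$ gives the unconditional expectation.

As in~\cite{source}, the local models are part of the specification, even at histories of probability zero. In particular, \eqref{eq:expectation} applies whether or not $\Prob(X_1=x_1)$ is positive; see also~\cite[Equation~(17)]{limit}.

\section{Imprecise Markov chains}

Fix a non-empty set $\M$ of probability mass functions on $\X$, and another such set $\T_x$ for every $x\in\X$. The matrices whose $x$-row lies in $\T_x$ for every $x$ form a set $\T$ with \emph{separately specified rows}. We make no further assumptions about these sets.

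The imprecise Markov chain $\imc$, under \emph{epistemic irrelevance}, is the set of all processes obtained by choosing $\Prob(X_1)$ in $\M$ and, for each history $x_{1:k}$ separately, a local model in $\T_{x_k}$. Its upper and lower expectations $\uE$ and $\lE$, conditional or not, are the supremum and infimum of $\E_\Prob$ over $\Prob\in\imc$. Its upper and lower transition operators are given by
\begin{equation*}
[\uT f](x)\coloneqq\sup_{q\in\T_x}\sum_{y\in\X}q(y)f(y)
\quad\text{and}\quad
[\lT f](x)\coloneqq\inf_{q\in\T_x}\sum_{y\in\X}q(y)f(y),
\end{equation*}
for $f\in\gambles(\X)$ and $x\in\X$.

It is convenient to name the part of a process that appears in~\eqref{eq:expectation}. A \emph{tree with root $x$} is a map $p$ that assigns a local model $p(\cdot\,\vert\,x_{1:k})\in\T_{x_k}$ to every history $x_{1:k}$ with $x_1=x$. Let $\trees_x$ be the set of these trees. For $p\in\trees_x$, let $\E_p(f)$ be the right-hand side of~\eqref{eq:expectation} with $x_1=x$ and with $p$ in place of $\Prob$. Every process in $\imc$ restricts to a tree in $\trees_x$. Conversely, every such tree extends to a process in $\imc$, because $\M$ and the sets of rows are non-empty. Hence
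\begin{equation}\label{eq:trees}
\begin{aligned}
\uE\bigl(f(X_{1:n})\,\big\vert\,X_1=x\bigr)&=\sup_{p\in\trees_x}\E_p(f),\\
\lE\bigl(f(X_{1:n})\,\big\vert\,X_1=x\bigr)&=\inf_{p\in\trees_x}\E_p(f).
\end{aligned}
\end{equation}
Both numbers are finite, since they lie between $\min f$ and $\max f$.

\section{The recursive inference algorithm}

The general backward recursion for upper expectations~\cite[Theorem~3.1]{limit} eliminates the \emph{last} state on which a function depends. The functions considered here, however, grow by acquiring a new \emph{first} state. We therefore take the trees apart at that same end.

Removing the root of a tree in $\trees_x$ leaves one subtree for each next state $y$. Once the leading $x$ is erased from its histories, this subtree is an arbitrary element of $\trees_y$. Optimising over it is then the very problem that \emph{defines} the bound for the next shorter function. This is the principle behind our proof of the following result.

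\begin{theorem}[{\cite[Theorem~2]{source}}]\label{thm:main}
Let $\imc$ be an imprecise Markov chain as in Section~3, and let $g_0,g_1,\dots$ and $h_1,h_2,\dots$ be arbitrary functions in $\gambles(\X)$. Define $\tau_n\in\gambles(\X^n)$ by $\tau_1\coloneqq g_0$ and
\begin{equation}\label{eq:tau}
\tau_{n+1}(x_{1:n+1})\coloneqq g_n(x_1)+h_n(x_1)\,\tau_n(x_{2:n+1}),
\end{equation}
and, for $n\in\nats$ and $x\in\X$, put
\begin{align*}
\uY_n(x)&\coloneqq\uE\bigl(\tau_n(X_{1:n})\,\big\vert\,X_1=x\bigr),\\
\lY_n(x)&\coloneqq\lE\bigl(\tau_n(X_{1:n})\,\big\vert\,X_1=x\bigr).
\end{align*}
Then $\uY_1=\lY_1=g_0$ and, for every $n\in\nats$,
\begin{align*}
\uY_{n+1}&=g_n+h_n\ind{h_n\geq0}\,[\uT\,\uY_n]+h_n\ind{h_n<0}\,[\lT\,\lY_n],\\
\lY_{n+1}&=g_n+h_n\ind{h_n\geq0}\,[\lT\,\lY_n]+h_n\ind{h_n<0}\,[\uT\,\uY_n].
\end{align*}
\end{theorem}

Each step evaluates $\uT$ and $\lT$ once, so $2(n-1)\lvert\X\rvert$ optimisations over a single row yield $\uY_n$ and $\lY_n$. The unconditional bounds take one further optimisation each. This final step of the algorithm in~\cite{source} follows from the same argument.

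\begin{proposition}\label{prop:initial}
In the setting of Theorem~\ref{thm:main}, for every $n\in\nats$,
\begin{align*}
\uE\bigl(\tau_n(X_{1:n})\bigr)&=\sup_{q\in\M}\sum_{y\in\X}q(y)\uY_n(y),\\
\lE\bigl(\tau_n(X_{1:n})\bigr)&=\inf_{q\in\M}\sum_{y\in\X}q(y)\lY_n(y).
\end{align*}
\end{proposition}

\section{Special cases}\label{sec:special}

We recall some applications from~\cite{source}, and then illustrate why the subtrees must be chosen separately. The proofs do not depend on this section.

\medskip\noindent
\textbf{Sums of functions.}
With $g_k=f_{n-k}$ and $h_k=1$ for $k<n$, we get $\tau_n(x_{1:n})=\sum_{k=1}^n f_k(x_k)$. The two recursions decouple, and the upper one reads $\uY_{k+1}=f_{n-k}+\uT\,\uY_k$.

\medskip\noindent
\textbf{Hitting probabilities and hitting times.}
Let $A\subseteq\X$ and let every $h_k$ equal $\ind{A^c}$. If every $g_k$ equals $\ind{A}$, then $\tau_n$ indicates a visit to $A$ by time $n$. If every $g_k$ equals $\ind{A^c}$, then $\tau_n$ counts the times $k\leq n$ by which $A$ has not yet been visited.

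\medskip\noindent
\textbf{Products with factors of both signs.}
Here Markov chains need not come close to the bounds, a phenomenon known for decision processes with multiplicative rewards~\cite{fujita}. Take $\X=\{a,b\}$ and $\T_a=\T_b=\{q:\frac14\leq q(a)\leq\frac34\}$, and let $\sigma\coloneqq\ind{\{a\}}-\ind{\{b\}}$. The choice $g_0=h_2=\sigma$, $h_1=h_3=1$ and $g_1=g_2=g_3=0$ gives $\tau_4(x_{1:4})=\sigma(x_2)\sigma(x_4)$. Theorem~\ref{thm:main} yields $\uY_2=-\lY_2=\frac12$, and then $\uY_4=\uY_3=\frac12$.

Now consider a Markov chain with successive transition matrices $T_1,T_2,T_3$ in $\T$ that starts in $x$. Put $q\coloneqq T_1(x,\cdot)$ and $u\coloneqq T_2T_3\sigma$. Since $\lvert T_3\sigma\rvert\leq\frac12$ and $\lvert T_2(a,a)-T_2(b,a)\rvert\leq\frac12$, we have $\lvert u\rvert\leq\frac12$ and $u(a)-u(b)\leq\frac12$. The expectation $q(a)u(a)-q(b)u(b)$ of $\tau_4$ therefore equals
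\begin{equation*}
\tfrac14\bigl(u(a)-u(b)\bigr)+\bigl(q(a)-\tfrac14\bigr)u(a)-\bigl(q(b)-\tfrac14\bigr)u(b)
\leq\tfrac18+\tfrac14<\tfrac12.
\end{equation*}

\section{Discussion}

The proof in~\cite{source} uses the following results, numbered as in that paper.
\begin{enumerate}
\item Five properties of conditional upper expectations (Proposition~2).
\item The imprecise Markov property (Equation~(1)), obtained from Theorem~39 and Lemma~40 of~\cite{lopatatzidis}.
\item The law of iterated upper expectations (Theorem~1), derived from Theorem~21 of~\cite{lopatatzidis}.
\item A formula for the iterates of an extension of $\uT$ to functions of several states (Proposition~3), proved by induction.
\item The time-shift property (Proposition~1), deduced from that formula.
\end{enumerate}
It combines these to get the upper recursion, and then applies the outcome to the sequence $-\tau_n$ to get the lower one.

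In our proof, all five items are replaced by the relabelling~\eqref{eq:split} and the fact that suprema and infima pass through a finite sum whose terms vary independently. In substance, this establishes the one instance of iterated upper expectations that the theorem needs, with the time shift built in. We never optimise conditionally on more than the initial state, and both recursions come from the single identity~\eqref{eq:affine}.

Another natural approach is verification, as used in~\cite{iskandar} for additive functions and compact sets of rows. One induction shows that the recursion bounds every model, and a second shows that a sequence of optimal matrices attains the bound. For Theorem~\ref{thm:main}, this would need two additions. Optimal rows need not exist, and by the last example in Section~\ref{sec:special}, the near-optimal process must in general remember part of its past. Our argument avoids both issues because it does not construct such a process. We have not made a line-by-line comparison with the proofs of the related results in~\cite{sumproduct,iwamoto}.

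Like the original theorem, our argument concerns functions of finitely many states. Passing to an infinite horizon still calls for a separate continuity result.

\appendix
\section{Appendix}

\begin{proofof}{Theorem~\ref{thm:main}}
By~\eqref{eq:trees}, $\uY_n(x)$ and $\lY_n(x)$ are the supremum and infimum of $\E_p(\tau_n)$ over $p\in\trees_x$. Since $\E_p(\tau_1)=g_0(x)$ for all these $p$, we have $\uY_1=\lY_1=g_0$.

Fix $n\in\nats$ and $x\in\X$. A history that starts in $x$ is either $x$ itself or $xs$ for a unique history $s$, and $xs$ ends in the same state as $s$. Therefore the equations
\begin{equation}\label{eq:split}
q=p(\cdot\,\vert\,x),\qquad
p^y(\cdot\,\vert\,s)=p(\cdot\,\vert\,xs)\quad\text{for $y\in\X$ and $s$ starting in $y$},
\end{equation}
read in either direction, give a bijection between the trees $p\in\trees_x$ and the tuples $(q,(p^y)_{y\in\X})$ in $\T_x\times\prod_{y\in\X}\trees_y$. If $s$ starts in $y$, the weight of $xs$ under $p$ is $q(y)$ times the weight of $s$ under $p^y$. As the weights sum to one, inserting~\eqref{eq:tau} in~\eqref{eq:expectation} gives
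\begin{equation}\label{eq:affine}
\E_p(\tau_{n+1})=g_n(x)+h_n(x)V(p),
\quad\text{where}\quad
V(p)\coloneqq\sum_{y\in\X}q(y)\,\E_{p^y}(\tau_n).
\end{equation}
For fixed $q$, each term of this finite sum is bounded, has its own free variable $p^y$, and has a coefficient $q(y)\geq0$. We may thus optimise term by term:
\begin{equation}\label{eq:termwise}
\begin{aligned}
\sup_{p\in\trees_x}V(p)
&=\sup_{q\in\T_x}\sum_{y\in\X}q(y)\sup_{p^y\in\trees_y}\E_{p^y}(\tau_n)=[\uT\,\uY_n](x),\\
\inf_{p\in\trees_x}V(p)
&=\inf_{q\in\T_x}\sum_{y\in\X}q(y)\inf_{p^y\in\trees_y}\E_{p^y}(\tau_n)=[\lT\,\lY_n](x).
\end{aligned}
\end{equation}
Finally, the map $v\mapsto g_n(x)+h_n(x)v$ preserves the supremum and infimum of a non-empty bounded set if $h_n(x)\geq0$, and interchanges them if $h_n(x)<0$. With~\eqref{eq:affine} and~\eqref{eq:termwise}, this gives both recursions at $x$.
\end{proofof}

\begin{proofof}{Proposition~\ref{prop:initial}}
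Choosing $\Prob\in\imc$ means choosing $q=\Prob(X_1)$ in $\M$ and, separately, a tree $p^y\in\trees_y$ for each $y\in\X$. Then $\E_\Prob(\tau_n(X_{1:n}))=\sum_{y\in\X}q(y)\,\E_{p^y}(\tau_n)$. Optimising term by term as in~\eqref{eq:termwise}, with $\M$ in place of $\T_x$, gives both formulas.
\end{proofof}

\end{document}
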